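# Guaranteed error rates in integrative linear discriminant analysis when some data types are never observed together

Claude

*Autonomous unpublished manuscript*

## Summary

Multi-type data are often pooled from cohorts that measure different data types, so that some pairs of types are never observed together. We ask what error rate can then be guaranteed for a new subject with all types, and how fast this guarantee can be learned. We show that integration can be guaranteed to beat the best single cohort, for some parameter values, if and only if the design is not decomposable. With $p$ variables per type and $n$ subjects per class and cohort, the minimax excess error has order $p/n$ if all pairs are observed, and $p/n+n^{-1/2}$ for other chordal designs and other designs with at most four types. From five types onwards there is a third regime, in which the second term becomes $p^{1/2-\Theta(\kappa^{-1/2})}n^{-1/2}$ for large $\kappa$, where $\kappa$ bounds the condition number of the covariance matrix. The condition number thus enters the exponent of the rate. One tuning-free semidefinite program attains all the upper bounds.

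*Some key words*: Block missing data; Chordal graph; Integrative analysis; Linear discriminant analysis; Matrix completion; Minimax rate; Partial identification.

## 1. Introduction

Large biomedical datasets are often assembled from several cohorts, each of which measures only some of the data types of interest. For instance, a consortium may use two imaging tracers and three molecular assays, with each site running one tracer and one assay. The covariance between the two tracers, or between any two assays, is then not identified at any sample size. Similar gaps occur in cytometry and in file matching (G'Sell et al., 2013; Vinci et al., 2019). A future patient may nevertheless have every measurement taken, and one would like to know what can be promised about a classifier that combines them.

Li & Li (2018) proved that integrative linear discriminant analysis improves on the analysis of any single type, and extended this guarantee to block missing data. Their rate depends on an effective sample size that is at most the smallest number of subjects on whom a pair of variables is observed. The same pairwise counts govern the minimax theory of Cai & Zhang (2019) for discriminant analysis, and the results of Yu et al. (2020) and Risebrow & Berrett (2026) for regression. These results give no guarantee once one count is zero. Worst-case optimization over a given set of covariance matrices has been studied in classification (Lanckriet et al., 2002; Kim et al., 2005), in sensor fusion (Julier & Uhlmann, 1997; Gao et al., 2016) and, using chordal graphs, in robust optimization (Padmanabhan et al., 2018). Bordino & Berrett (2024) used semidefinite duality to test whether cohort covariance matrices are compatible, with separation rates of order $(p/n)^{1/2}$ up to logarithms. We know of no minimax theory for learning a classifier when the covariance matrix is only partly identified.

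In this article, we develop such a theory. We first identify the designs under which integration can be guaranteed to help, and show that the gain is then unbounded. Our main result concerns the cost of learning the best guarantee. A direct perturbation argument bounds this cost by $(p/n)^{1/2}$. We improve that bound for every design, and obtain the exact rate for chordal designs, for designs with at most four types, and for all designs when the condition number is small. We then show that the improvement has a limit. For the five-type design above, and for almost all patterns of observed pairs when the number of types is large, the exponent of $p$ falls short of $1/2$ by a quantity of exact order $\kappa^{-1/2}$. The lower bound applies to all classifiers, even if every cohort covariance matrix is known. Finally, we give a regularized rule that carries the guaranteed improvement of Li & Li (2018) over to designs with effective sample size zero. All proofs are in the Supplementary Material at the end of the article.

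## 2. Methodology

### 2·1. Guaranteed error

Let the two classes be equally likely, with $X\sim N(\mu_k,\Sigma)$ in class $k$ $(k=0,1)$ and $\Sigma$ positive definite. Put $\delta=\mu_0-\mu_1\neq0$ and $\mu=(\mu_0+\mu_1)/2$. The vector $X\in\mathbb R^d$ consists of $M\geqslant2$ data types with $p$ variables each, so $d=Mp$. A design is a family $\mathcal S$ of subsets of $\{1,\dots,M\}$, called cohorts, that covers all types. For each $S\in\mathcal S$ we observe the types in $S$ on $n$ subjects from each class, all subjects being independent.

Let $G$ be the graph that joins two types when some cohort contains both. For a $d\times d$ matrix $A$, let $A_G$ be obtained by setting to zero the blocks of distinct nonadjacent types. The data cannot distinguish between members of
$$
\mathcal C(\Sigma)=\{\Sigma'\succ0:\Sigma'_G=\Sigma_G\}.
$$
We therefore define the guaranteed error of a classifier $h$ on $\mathbb R^d$ by
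$$
R_G(h)=\sup_{\Sigma'\in\mathcal C(\Sigma)}R(h;\mu_0,\mu_1,\Sigma'),
$$
where $R$ is the misclassification probability. Write $\Psi(x)=\Phi(-x^{1/2}/2)$, with $\Phi$ the standard normal distribution function. The Bayes rule of cohort $S$ has guaranteed error $\Psi(\Delta_S)$, where $\Delta_S=\delta_S^{\mathrm T}\Sigma_{SS}^{-1}\delta_S$. To describe the best possible guarantee, define
$$
\mathcal K=\{K\succeq0:K=K_G\},\qquad \mathcal F=\{(\beta,K):K\in\mathcal K,\ K\succeq\beta\beta^{\mathrm T}\},
$$
and $q(\beta,K)=2\delta^{\mathrm T}\beta-\mathrm{tr}(\Sigma K)$. If $(\beta,K)\in\mathcal F$, then
$$
\beta^{\mathrm T}\Sigma'\beta\leqslant\mathrm{tr}(\Sigma'K)=\mathrm{tr}(\Sigma K),\qquad\Sigma'\in\mathcal C(\Sigma).\tag{1}
$$
Thus $K$ provides an identified bound on the unidentified variance of $\beta^{\mathrm T}X$.

**Proposition 1.** *We have*
$$
\Delta_G:=\max_{(\beta,K)\in\mathcal F}q(\beta,K)=\max_{K\in\mathcal K\setminus\{0\}}\frac{\delta^{\mathrm T}K\delta}{\mathrm{tr}(\Sigma K)}=\inf_{\Sigma'\in\mathcal C(\Sigma)}\delta^{\mathrm T}\Sigma'^{-1}\delta.\tag{2}
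$$
*The smallest guaranteed error of any classifier is $R_G^*=\Psi(\Delta_G)$. It is attained by assigning $x$ to class $0$ when $\beta^{*\mathrm T}(x-\mu)\geqslant0$, where $(\beta^*,K^*)$ maximizes $q$ over $\mathcal F$.*

This is the minimax theorem of Kim et al. (2005), combined with the standard duality for positive semidefinite completion. We include a short proof because its construction is needed later.

### 2·2. Guaranteed improvement

Clearly $\Delta_G\geqslant\max_{S\in\mathcal S}\Delta_S$, and integration is guaranteed to help exactly when the inequality is strict. A graph is chordal if it has no induced cycle of length four or more. The design is decomposable if $G$ is chordal and every clique of $G$ lies within a cohort.

**Theorem 1.** *If the design is decomposable, then $\Delta_G=\max_{S\in\mathcal S}\Delta_S$ for all $\delta$ and $\Sigma$. Otherwise, for every $\epsilon>0$ there are $\delta$ and $\Sigma$ such that every cohort has Bayes error above $1/2-\epsilon$, while $R_G^*<\epsilon$.*

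For example, a design in which all cohorts share one reference type, and otherwise measure different types, is decomposable. It never guarantees more than its best cohort does. The combinatorial condition is that of Vorob'ev (1962), and the proof rests on the completion theory of Grone et al. (1984) and Agler et al. (1988).

## 3. Estimation

For each type, let the corresponding block of $\hat\mu_k$ be the mean over all class-$k$ subjects with that type. Put $\hat\delta=\hat\mu_0-\hat\mu_1$ and $\hat\mu=(\hat\mu_0+\hat\mu_1)/2$. In each cohort, compute the pooled sample covariance matrix with divisor $2n-2$. For equal or adjacent types $a$ and $b$, let $\hat\Sigma_{ab}$ be the average of its $(a,b)$ block over the cohorts containing both, and set the other blocks of $\hat\Sigma$ to zero. We solve
$$
\underset{(\beta,K)\in\mathcal F}{\text{maximize}}\quad\hat q(\beta,K)=2\hat\delta^{\mathrm T}\beta-\mathrm{tr}(\hat\Sigma K).\tag{3}
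$$
Let $(\hat\beta,\hat K)$ be any measurable choice of maximizer, or zero if none exists. Our classifier $\hat h$ assigns $x$ to class $0$ when $\hat\beta^{\mathrm T}(x-\hat\mu)\geqslant0$.

Since $K\succeq\beta\beta^{\mathrm T}$ is a Schur complement constraint, (3) is a semidefinite program of order $d+1$. It has no tuning parameter, and does not require $\hat\Sigma$ to be positive semidefinite. If $G$ is complete and $\hat\Sigma\succ0$, then $\hat K=\hat\beta\hat\beta^{\mathrm T}$, and (3) is the criterion of Li & Li (2018) without its penalty.

## 4. Theory

We now study how fast $R_G^*$ can be approached. The design is fixed and $2\leqslant p\leqslant n$. We use two conditions on the parameters.

*Condition* 1. For a given $\kappa>1$, $I\preceq\Sigma\preceq\kappa I$.

*Condition* 2. The distance in (2) satisfies $\Delta_G\geqslant1$.

Condition 1 says that the identified blocks admit a well-conditioned completion. The guarantee is still required over all of $\mathcal C(\Sigma)$. Condition 2 keeps $R_G^*$ away from $1/2$. For a classifier $h$ built from the training data, let
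$$
\mathcal E(h)=\sup\big[E\{R_G(h)\}-R_G^*\big],\qquad\mathcal E^*=\inf_h\mathcal E(h),
$$
where the supremum is over parameters satisfying Conditions 1 and 2. The infimum includes nonlinear and randomized classifiers. The next condition concerns the design alone.

*Condition* 3. There is an integer $r$, not depending on $p$, such that every member of $\mathcal K$ is a sum of members of $\mathcal K$ with rank at most $r$.

Equivalently, the sparsity order of the pattern (Agler et al., 1988; Laurent, 2001) remains bounded as $p$ grows.

**Proposition 2.** *Condition 3 holds with $r=1$ if $G$ is chordal. It holds with $r=2$ if $G$ has exactly two nonadjacent pairs and these are disjoint.*

Define
$$
\gamma=\frac1{\log M}\log\frac{\kappa^{1/2}+1}{\kappa^{1/2}-1},\qquad
\omega_p=\begin{cases}1,&\gamma>1/2,\\ \log p,&\gamma=1/2,\\ p^{1/2-\gamma},&\gamma<1/2.\end{cases}
$$

**Theorem 2.** *There is a constant $C$, depending only on $\mathcal S$ and $\kappa$, such that*
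$$
\mathcal E(\hat h)\leqslant C\Big(\frac pn+\frac{\omega_p}{n^{1/2}}\Big).
$$
*For every $\kappa$, the factor $\omega_p$ can be replaced by $1$ under Condition 3, and by $0$ if $G$ is complete.*

The proof shows that the sampling error acts, to first order, through a sequence of deterministic subspaces. Their influence decays geometrically, at the rate of the conjugate gradient method. Their dimensions grow polynomially under Condition 3, but may otherwise grow geometrically. The exponent $\gamma$ comes from the competition between growth and decay.

The next theorem shows that this competition belongs to the problem itself. Let $K_{2,3}$ and $K_{2,2,2}$ denote the complete multipartite graphs with the indicated part sizes, in which two types are adjacent exactly when they lie in different parts.

**Theorem 3.** *There are a constant $c>0$, depending only on $\mathcal S$, and an absolute constant $C_0$ such that:*

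(i) *for every design, $\mathcal E^*\geqslant cp/n$;*

(ii) *if $G$ is not complete, then $\mathcal E^*\geqslant cn^{-1/2}$;*

(iii) *if $G$ contains $K_{2,3}$ or $K_{2,2,2}$ as an induced subgraph, then*
$$
\mathcal E^*\geqslant\frac c\kappa\,\frac{p^{1/2-C_0\kappa^{-1/2}}}{n^{1/2}}.
$$

*These bounds hold even for classifiers that know $\Sigma_G$.*

Part (ii) is the familiar cost of choosing between two nearly tied options (Manski, 2004). Part (iii) is our main contribution. With a complete graph, the optimal direction is unique. In the construction for (iii), the set of optimal directions has a projection containing a ball whose dimension is proportional to $p$, and whose radius is only a small negative power of $p$. A slight change in $\delta$ breaks the tie, and the classifier must find the best point of that ball.

Since $\gamma\geqslant2\kappa^{-1/2}/\log M$, the two theorems give the following rates, in which the implied constants depend only on $\mathcal S$ and $\kappa$.

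**Corollary 1.** *Let $\kappa_M=\{(M^{1/2}+1)/(M^{1/2}-1)\}^2$.*

(a) *If $G$ is complete, then $\mathcal E^*\asymp p/n$.*

(b) *If $G$ is not complete, and either Condition 3 holds or $\kappa<\kappa_M$, then $\mathcal E^*\asymp p/n+n^{-1/2}$.*

(c) *If $G$ contains an induced $K_{2,3}$ or $K_{2,2,2}$, and $\kappa>\kappa_M$, then, with $c_0=2/\log M$,*
$$
\frac pn+\frac{p^{1/2-C_0\kappa^{-1/2}}}{n^{1/2}}\lesssim\mathcal E^*\lesssim\frac pn+\frac{p^{1/2-c_0\kappa^{-1/2}}}{n^{1/2}}.
$$

In terms of sample size, a small excess error $\epsilon$ requires $n\asymp p/\epsilon$ in case (a) and $n\asymp p/\epsilon+1/\epsilon^2$ in case (b). In case (c) with $\kappa$ large, it requires nearly $p/\epsilon^2$ subjects.

Every graph on at most four vertices is chordal or a four-cycle, and so is covered by Proposition 2. Hence five is the smallest number of types for which the third regime occurs. For many types it is the typical case: by considering $\lfloor M/5\rfloor$ disjoint sets of five vertices, we see that the proportion of graphs with no induced $K_{2,3}$ tends to zero. The corollary also covers all complete multipartite graphs, which arise when each cohort takes one type from each of several groups and all combinations occur. Such a graph satisfies Condition 3 if at most one group has several types, or if exactly two do and both have size two. Otherwise it contains one of the graphs in (c).

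Two points remain open. We have determined the order of the term in $\kappa^{-1/2}$ but not its coefficient, and our value of $C_0$ is large. Also, for graphs covered by neither Condition 3 nor (c), such as the five-cycle, our bounds need not match when $\kappa\geqslant\kappa_M$.

## 5. Sparse and robust discriminant analysis

When $d$ exceeds $n$, or the data are heavy-tailed, we modify (3). Let $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ denote entrywise norms. Take any estimators that satisfy, with high probability,
$$
\|\tilde\mu_k-\mu_k\|_{\max}\leqslant\lambda\quad(k=0,1),\qquad\|\tilde\Sigma_G-\Sigma_G\|_{\max}\leqslant\lambda.\tag{4}
$$
If $\log d=o(n)$, one can take $\lambda\asymp\{(\log d)/n\}^{1/2}$, using the estimators of § 3 for normal data with bounded variances, or Huber estimators under bounded fourth moments (Fan et al., 2017). Define $\tilde\delta$ and $\tilde\mu$ from $\tilde\mu_0$ and $\tilde\mu_1$ as before, and let
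$$
\tilde\Delta=\max_{(\beta,K)\in\mathcal F}\big\{2\tilde\delta^{\mathrm T}\beta-\mathrm{tr}(\tilde\Sigma K)-\lambda(4\|\beta\|_1+\|K\|_1)\big\}.\tag{5}
$$
Let $\tilde h$ be the linear rule with centre $\tilde\mu$ and the maximizing direction $\tilde\beta$, taking $\tilde\beta=0$ if $\tilde\Delta=0$.

**Theorem 4.** *On the event* (4), *the maximum in* (5) *is attained, $R_G(\tilde h)\leqslant\Psi(\tilde\Delta)$, and*
$$
\Delta_G\geqslant\tilde\Delta\geqslant\Delta_G-2\lambda(4\|\beta^*\|_1+\|K^*\|_1).
$$
*On the same event, $\tilde h$ has error at most $4/(4+\tilde\Delta)$ under any two class distributions with means $\mu_0,\mu_1$ and covariance matrices in $\mathcal C(\Sigma)$.*

The bound $\Psi(\tilde\Delta)$ can be computed from the data and is valid without sparsity. Once $2\lambda(4\|\beta^*\|_1+\|K^*\|_1)<\Delta_G-\max_S\Delta_S$, the fitted rule beats the Bayes rule of every cohort under every compatible covariance matrix. For a complete graph $\|K^*\|_1=\|\beta^*\|_1^2$, so this requirement has the form of Conditions 3 and 4 of Li & Li (2018). For other graphs the order $n^{-1/2}$ cannot be improved by sparsity, since the proof of Theorem 3(ii) uses only two informative variables.

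## 6. Examples

We give two exact calculations with $p=1$, in which the cohorts are the consecutive pairs of a cycle.

In Example A there are four types and $\delta=(1,0,0,0)^{\mathrm T}$. All variances equal $1{\cdot}01$, and $\sigma_{12}=\sigma_{23}=\sigma_{34}=-\sigma_{14}=2^{-1/2}$. The best cohort has Bayes error 24%. In the sum
$$
\mathrm{var}(2^{1/2}X_1-X_2+X_4)+\mathrm{var}(2^{1/2}X_3-X_2-X_4)=0{\cdot}08,
$$
the unidentified covariance $\sigma_{24}$ cancels. The first score therefore has Mahalanobis distance at least $25$, and guaranteed error below 0·7%. Type 3 does not enter this classifier, but its two cohorts supply the guarantee.

In Example B there are five types, $\Sigma_G=I$, and every entry of $\delta$ is $2$. The second expression in (2) is then four times the theta number of the complement of $G$, which is $5^{1/2}$ (Lovász, 1979). The guaranteed error is 15·9% for one type, 7·9% for one cohort and 6·7% after integration. Improvement is thus possible even when every observed correlation is zero.

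## Supplementary material

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $J_a$ is the projector onto the coordinates of type $a$.

### S1. Proofs of Propositions 1 and 2 and Theorem 1

**Lemma S1.** *Let $A$ be symmetric, with $\mathrm{tr}(AK)\geqslant0$ for all $K\in\mathcal K$. Then $B_G=A_G$ for some $B\succeq0$. This also holds when the types have unequal sizes.*

*Proof.* The cone $\{B_G:B\succeq0\}$ is closed, because $B_G$ retains the diagonal of $B$, which bounds $B$. Its dual within the symmetric matrices of pattern $G$ is $\mathcal K$. The bipolar theorem gives the result. ∎

*Proof of Proposition 1.* Call the three expressions in (2) $D_1,D_2,D_3$. Both maxima are attained because $\Sigma\succ0$. By (1), for $(\beta,K)\in\mathcal F$,
$$
q(\beta,K)\leqslant2\delta^{\mathrm T}\beta-\beta^{\mathrm T}\Sigma'\beta\leqslant\delta^{\mathrm T}\Sigma'^{-1}\delta,
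$$
so $D_1\leqslant D_3$. If $K\in\mathcal K$ and $\delta^{\mathrm T}K\delta>0$, the pair $\{tK\delta/(\delta^{\mathrm T}K\delta)^{1/2},\,t^2K\}$ lies in $\mathcal F$ by the Cauchy–Schwarz inequality. Maximizing $q$ over $t$ gives $D_2\leqslant D_1$.

Lemma S1, applied to $\Sigma-\delta\delta^{\mathrm T}/D_2$, gives $B\succeq0$ with $(B+\delta\delta^{\mathrm T}/D_2)_G=\Sigma_G$. For $0<\tau<1$, put $\Sigma_\tau=(1-\tau)(B+\delta\delta^{\mathrm T}/D_2)+\tau\Sigma$. Since $\Sigma_\tau\succeq(1-\tau)\delta\delta^{\mathrm T}/D_2$,
$$
\Sigma_\tau\in\mathcal C(\Sigma),\qquad\Sigma_\tau\succeq\tau\Sigma,\qquad\delta^{\mathrm T}\Sigma_\tau^{-1}\delta\leqslant D_2/(1-\tau).\tag{S1}
$$
Hence $D_3\leqslant D_2$.

Under $\Sigma'$, every classifier has error at least $\Psi(\delta^{\mathrm T}\Sigma'^{-1}\delta)$, so $R_G(h)\geqslant\Psi(\Delta_G)$. Conversely, $\delta^{\mathrm T}\beta^*>0$ and $(\delta^{\mathrm T}\beta^*)^2/\mathrm{tr}(\Sigma K^*)\geqslant q(\beta^*,K^*)=\Delta_G$. By (1), the stated rule has error at most $\Psi(\Delta_G)$ under every $\Sigma'$. ∎

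*Proof of Proposition 2.* A positive semidefinite matrix with a chordal sparsity pattern is a sum of rank-one positive semidefinite matrices supported on cliques (Agler et al., 1988). Replacing each vertex by a clique of size $p$ preserves chordality, which proves the first claim.

For the second, let the nonadjacent pairs be $\{1,2\}$ and $\{3,4\}$, and write $K=LL^{\mathrm T}$. Let $P_a$ project onto the span of the rows of $L$ of type $a$. Rows of types 2 and 4 lie in the kernels of $P_1$ and $P_3$, respectively. By the two-subspace theorem (Halmos, 1969), the identity is a sum of orthogonal projectors $Q_i$ of rank at most two that commute with $P_1$ and $P_3$. Then
$$
J_1LQ_iL^{\mathrm T}J_2=J_1LP_1Q_i(I-P_1)L^{\mathrm T}J_2=0,
$$
and likewise for $\{3,4\}$. So $K=\sum_iLQ_iL^{\mathrm T}$ is the required decomposition. ∎

*Proof of Theorem 1.* If the design is decomposable, the result of Agler et al. (1988) writes each $K\in\mathcal K$ as $\sum_iv_iv_i^{\mathrm T}$, with every $v_i$ supported on a cohort. Since $(\delta^{\mathrm T}v_i)^2\leqslant(\max_S\Delta_S)\,v_i^{\mathrm T}\Sigma v_i$, the claim follows from (2).

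Otherwise, there are $m$ types forming either a clique contained in no cohort, or an induced cycle with $m\geqslant4$. Use one variable from each, and let all other variables be independent standard normal in both classes. Let $0<t<1$.

For a clique, let $\delta$ have all $m$ entries equal to $m^{-1/2}$, and put $\Sigma=I-(1-t)\delta\delta^{\mathrm T}$. Taking $K=\delta\delta^{\mathrm T}$ gives $\Delta_G\geqslant1/t$. Each cohort omits one of these types, so $\Delta_S\leqslant\|\delta_S\|^2/(1-\|\delta_S\|^2)\leqslant m-1$.

For a cycle, put $\theta=\pi/m$, $\Sigma=[\cos\{(a-b)\theta\}]_{a,b=1}^m+tI$ and $\delta=(1,0,\dots,0)^{\mathrm T}$. Let $A$ be the adjacency matrix of the cycle, with the sign of the edge $\{1,m\}$ reversed. Its eigenvalues are $2\cos\{(2j+1)\theta\}$, so $K=(2\cos\theta)I-A\in\mathcal K$. We have $\mathrm{tr}(\Sigma K)=2mt\cos\theta$ and $\delta^{\mathrm T}K\delta=2\cos\theta$, whence $\Delta_G\geqslant1/(mt)$. A cohort meets the cycle in at most one edge, so $\Delta_S\leqslant1/\sin^2\theta$.

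In either case, multiply $\delta$ by $t^{1/4}$ and let $t\to0$. ∎

### S2. Proof of Theorem 2

Here $C$ depends only on $\mathcal S$ and $\kappa$. Put $z=\hat\delta-\delta$, $\Xi=\hat\Sigma-\Sigma_G$ and
$$
\varepsilon=\|\Xi\|+\|\hat\mu_0-\mu_0\|+\|\hat\mu_1-\mu_1\|.
$$
Call a subspace of $\mathbb R^d$ split if it is invariant under every $J_a$. If $\Pi$ projects onto a deterministic split subspace of dimension $v$, then
$$
E\|\Pi\Xi\Pi\|^2+E\|\Pi(\hat\mu_k-\mu_k)\|^2\leqslant Cv/n.\tag{S2}
$$
Indeed, each nonzero block of $\Pi\Xi\Pi$ is an average of blocks of errors of normal sample covariance matrices in dimension at most $v\leqslant Mn$. Such an error has expected squared norm at most $C(v/n+v^2/n^2)$ (Vershynin, 2018, Theorem 4.6.1). In particular, $E(\varepsilon^2)\leqslant Cp/n$ and $\mathrm{pr}(\varepsilon>1/4)\leqslant Cp/n$.

We may therefore work on the event $\varepsilon\leqslant1/4$. There $\mathrm{tr}(\hat\Sigma K)\geqslant3\,\mathrm{tr}(K)/4$ on $\mathcal K$, so (3) has a maximizer. Taking $K=J_a\delta\delta^{\mathrm T}J_a$ for the best $a$, and $\Sigma'=\Sigma$, in (2) gives
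$$
\|\delta\|^2/(M\kappa)\leqslant\Delta_G\leqslant\|\delta\|^2.\tag{S3}
$$
In particular, $\|\delta\|\geqslant1$.

*Step 1: reduction to the criterion.* Let $\zeta=1-q(\hat\beta,\hat K)/\Delta_G\geqslant0$. We claim that
$$
R_G(\hat h)-R_G^*\leqslant C(\zeta+\varepsilon^2).\tag{S4}
$$
We may assume $\zeta\leqslant1/2$. Put $\sigma^2=\mathrm{tr}(\Sigma\hat K)\geqslant\|\hat\beta\|^2$, $a=\delta^{\mathrm T}\hat\beta/(2\sigma)$ and $b=\hat\beta^{\mathrm T}(\hat\mu-\mu)/\sigma$. Then $a>0$ and
$$
4a^2\geqslant4a\sigma-\sigma^2=(1-\zeta)\Delta_G\geqslant1/2,
$$
so $|b|\leqslant\varepsilon/2<a$. By (1) and $|\Phi''|\leqslant1$,
$$
R_G(\hat h)\leqslant\{\Phi(-a+b)+\Phi(-a-b)\}/2\leqslant\Psi\{(1-\zeta)\Delta_G\}+b^2.
$$
Since $x|\Psi'(x)|$ is bounded, (S4) follows.

If $G$ is complete, then $\hat K=\hat\beta\hat\beta^{\mathrm T}$ and $\hat\beta-\Sigma^{-1}\delta=\hat\Sigma^{-1}(z-\Xi\Sigma^{-1}\delta)$. Hence $\zeta\Delta_G\leqslant\kappa\|\hat\beta-\Sigma^{-1}\delta\|^2\leqslant C\varepsilon^2\|\delta\|^2$, which settles that case.

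*Step 2: a family of quadratic problems.* A frame of size $r$ is a tuple $P=(P_1,\dots,P_M,e)$, where $e\in\mathbb R^r$ has $\|e\|\leqslant1$, and the $P_a$ are orthogonal projectors on $\mathbb R^r$ with $P_aP_b=0$ for distinct nonadjacent types. The map $\mathcal P(L)=\sum_aJ_aLP_a$ is an orthogonal projector on $\mathbb R^{d\times r}$. Let $\mathcal L_P$ be its range.

If $L\in\mathcal L_P$, then $(Le,LL^{\mathrm T})\in\mathcal F$. Conversely, let $(\beta,K)\in\mathcal F$ and write $K=LL^{\mathrm T}$. Then $\beta=Le$ for some $\|e\|\leqslant1$, and $L\in\mathcal L_P$ when $P_a$ projects onto the span of the rows of type $a$.

For a fixed frame, write $q(L)=q(Le,LL^{\mathrm T})$. The operator $\mathcal A(L)=\mathcal P(\Sigma L)$ is self-adjoint on $\mathcal L_P$, with spectrum in $[1,\kappa]$. So $q(L)$ is maximized on $\mathcal L_P$ at $L_P=\mathcal A^{-1}\mathcal P(\delta e^{\mathrm T})$, and $\|L_P\|_F\leqslant\|\delta\|$. For $L=L_P+D\in\mathcal L_P$,
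$$
\|D\|_F^2\leqslant q(L_P)-q(L)\leqslant\Delta_G-q(L).
$$
The sampling error in the criterion is $\xi(L)=\hat q(L)-q(L)=2z^{\mathrm T}Le-\mathrm{tr}(L^{\mathrm T}\Xi L)$, and
$$
|\xi(L)-\xi(L_P)|\leqslant4\varepsilon\|\delta\|\|D\|_F+\varepsilon\|D\|_F^2\leqslant\|D\|_F^2/2+16\varepsilon^2\|\delta\|^2.
$$
Let $Z=\sup_P|\xi(L_P)|/\|\delta\|^2$, with the supremum over frames of all sizes. We have shown that, everywhere on $\mathcal F$,
$$
|\hat q-q|\leqslant(\Delta_G-q)/2+\|\delta\|^2(Z+16\varepsilon^2).\tag{S5}
$$

Under Condition 3, (S5) remains true when the supremum defining $Z$ is restricted to frames of the given size $r$. To see this, write $K=\sum_iL_iL_i^{\mathrm T}$, with $L_i\in\mathbb R^{d\times r}$ and $L_iL_i^{\mathrm T}\in\mathcal K$. Then $\beta=\sum_iL_ie_i$ with $\sum_i\|e_i\|^2\leqslant1$, and by continuity we may assume the inequality is strict. Choose weights $w_i>\|e_i\|^2$ that sum to one. Then $(\beta,K)$ is the corresponding convex combination of the pairs $(L_ie_i/w_i,\,L_iL_i^{\mathrm T}/w_i)$, each of which comes from a frame of size $r$. Inequality (S5) is preserved by convex combinations, because $q$ and $\hat q$ are linear in $(\beta,K)$.

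Apply (S5) at $(\hat\beta,\hat K)$ and at $(\beta^*,K^*)$. Since $\hat q(\hat\beta,\hat K)\geqslant\hat q(\beta^*,K^*)$, we obtain from (S3) that
$$
\zeta\leqslant4M\kappa(Z+16\varepsilon^2).\tag{S6}
$$

*Step 3: subspaces common to all frames.* For $j\geqslant0$,
$$
\mathcal A^j\mathcal P(\delta e^{\mathrm T})=\sum_{a_0,\dots,a_j}(J_{a_j}\Sigma J_{a_{j-1}}\cdots\Sigma J_{a_0}\delta)\,(e^{\mathrm T}P_{a_0}\cdots P_{a_j}).\tag{S7}
$$
Let $V_l$ be the smallest split subspace containing the columns of (S7) for all $j\leqslant l$ and all frames entering $Z$. These subspaces are deterministic and increasing. Let $v_l$ be the dimension of $V_l$, let $\Pi_l$ be its projector, and put $\Pi_{-1}=0$.

The first factor in each term of (S7) does not depend on the frame and is supported on one type. Hence
$$
v_l\leqslant\min(Mp,\,2M^{l+1}).\tag{S8}
$$
For frames of a fixed size $r$, (S7) is a homogeneous polynomial of degree $j+2$ in the $Mr^2+r$ entries of the frame, with coefficients in $\mathbb R^{d\times r}$. Counting monomials gives, under Condition 3,
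$$
v_l\leqslant Mr(l+3)^{Mr^2+r}.\tag{S9}
$$

Put $\varrho=(\kappa^{1/2}-1)/(\kappa^{1/2}+1)=M^{-\gamma}$. For $l\geqslant1$, Chebyshev approximation gives a polynomial $g$ of degree $l-1$ with $|1-xg(x)|\leqslant2\varrho^l$ on $[1,\kappa]$ (Saad, 2003, § 6.11). The matrix $g(\mathcal A)\mathcal P(\delta e^{\mathrm T})$ has its columns in $V_{l-1}$, and is within Frobenius distance $2\varrho^l\|\delta\|$ of $L_P$. Therefore, for every frame,
$$
L_P=\sum_{l\geqslant0}D_l,\qquad D_l=(\Pi_l-\Pi_{l-1})L_P,\qquad\|D_l\|_F\leqslant2\varrho^l\|\delta\|.
$$
Now $|z^{\mathrm T}D_le|\leqslant\|\Pi_lz\|\|D_l\|_F$, and $|\mathrm{tr}(D_j^{\mathrm T}\Xi D_l)|\leqslant\|\Pi_l\Xi\Pi_l\|\|D_j\|_F\|D_l\|_F$ for $j\leqslant l$. Summing, and then using (S2), gives
$$
Z\leqslant C\sum_{l\geqslant0}\varrho^l(\|\Pi_lz\|+\|\Pi_l\Xi\Pi_l\|),\qquad E(Z)\leqslant Cn^{-1/2}\sum_{l\geqslant0}M^{-\gamma l}v_l^{1/2}.
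$$
Under (S8), splitting the last sum at $l=\log p/\log M$ bounds it by $C\omega_p$. Under (S9), it is bounded by $C$. Together with (S4) and (S6), this proves the theorem. ∎

### S3. Proof of Theorem 3(i) and (ii)

From now on, $c$ and $C$ depend only on $\mathcal S$. We write $\Delta_G(\delta)$ when $\Sigma$ is held fixed. The function $\Psi$ is convex and decreasing, and
$$
\Psi(1)-x\leqslant\Psi(1+x)\leqslant\Psi(1)-c\min(x,1),\qquad x\geqslant0.\tag{S10}
$$
Fix $\Sigma\succeq I$, a vector $\delta_0$, and a subspace $\mathcal W$ of dimension $N$, with $1\leqslant N\leqslant n$. We use the prior under which $\mu_0=-\mu_1=(\delta_0+u)/2$ and $u$ is centred normal on $\mathcal W$ with covariance $s^2I$. By the Paley–Zygmund inequality,
$$
\mathrm{pr}(\|u\|^2\geqslant Ns^2/2)\geqslant1/12.\tag{S11}
$$

**Lemma S2.** *Let $\Sigma'\in\mathcal C(\Sigma)$ and $\Sigma'\succeq\tau I$ with $\tau>0$. For every classifier $h$ built from the data, the expectation over the prior and the data satisfies*
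$$
E\{R_G(h)\}\geqslant\Psi\big(\delta_0^{\mathrm T}\Sigma'^{-1}\delta_0+|\mathcal S|nNs^4/\tau\big).
$$

*Proof.* The likelihood is normal in $u$, with information matrix $\mathcal I\preceq|\mathcal S|nI$ on $\mathcal W$. The posterior is normal with some mean $\bar u$ and covariance $V=(s^{-2}I+\mathcal I)^{-1}$ on $\mathcal W$. We have $E(\bar u)=0$ and $\mathrm{cov}(\bar u)=s^2I-V\preceq s^4\mathcal I$, so $E\|\bar u\|^2\leqslant|\mathcal S|nNs^4$.

Bound $R_G(h)$ below by the error under $\Sigma'$. Given the data, the posterior mean of that error is the error of $h$ in discriminating between the two laws $N\{\pm(\delta_0+\bar u)/2,\ \Sigma'+V/4\}$, where $V$ is extended by zero outside $\mathcal W$. This is at least $\Psi\{(\delta_0+\bar u)^{\mathrm T}\Sigma'^{-1}(\delta_0+\bar u)\}$. Jensen's inequality completes the proof. ∎

For part (i), take $\Sigma=\Sigma'=I$. Let $\delta_0$ be the first coordinate vector of type 1, and let $\mathcal W$ be spanned by the other $N=p-1$ coordinates of that type. Then $\Delta_G(\delta_0+u)=1+\|u\|^2$, so Conditions 1 and 2 hold. With $s^2=t/n$ and $t\leqslant1$, Lemma S2, (S10) and (S11) give $\mathcal E^*\geqslant(ct-Ct^2)N/n$. A sufficiently small constant $t$ proves (i).

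**Lemma S3.** *Suppose that $\Sigma$ satisfies Condition 1, that $\Delta_G(\delta_0)=1$, and that for some $0<\eta\leqslant1$,*
$$
\Delta_G(\delta_0+u)\geqslant1+\eta\|u\|,\qquad u\in\mathcal W.\tag{S12}
$$
*Then $\mathcal E^*\geqslant c\eta^2(N/n)^{1/2}$.*

*Proof.* Condition 2 holds for all $u\in\mathcal W$. For $0<t\leqslant1/2$, take $s=t\eta n^{-1/2}$ and $\tau=s^2(nN)^{1/2}\leqslant1/4$. Use $\Sigma'=\Sigma_\tau$ from (S1), constructed for $\delta_0$. Lemma S2 gives
$$
E\{R_G(h)\}\geqslant\Psi(1+2\tau+|\mathcal S|\tau)\geqslant\Psi(1)-Ct^2\eta^2(N/n)^{1/2}.
$$
On the other hand, (S10)–(S12) give $E(R_G^*)\leqslant\Psi(1)-ct\eta^2(N/n)^{1/2}$. Take $t$ to be a sufficiently small constant. ∎

For part (ii), let $\Sigma=I$, and let $e_1,e_2$ be coordinate vectors from two nonadjacent types. By (2), $\Delta_G(ae_1+be_2)=\max(a^2,b^2)$. Lemma S3 applies with $\delta_0=e_1+e_2$, $\mathcal W=\mathrm{span}(e_1-e_2)$ and $\eta=1$. ∎

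### S4. Proof of Theorem 3(iii)

We verify (S12) with $N$ proportional to $p$. The idea is to build one linear network that can output any unit vector of $\mathbb R^N$ after $O(\log N)$ layers, and to encode its equations in $\Sigma$. Encoding a network by Gram matrices follows Barnum et al. (2003), and Lemma S5 is a cyclic version of the sequential generation of states in Schön et al. (2005).

Let the part sizes $(m_j)$ of the induced subgraph be $(2,3)$ or $(2,2,2)$. Label its types $(j,a)$, with $a=0,\dots,m_j-1$. Let $\Gamma$ be the free product of cyclic groups with generators $g_j$ of orders $m_j$. Let $g\mapsto\bar g$ be the automorphism of $\Gamma$ that sends each $g_j$ to $g_j^{-1}$.

**Lemma S4.** *There are $h_1,h_2,h_3\in\Gamma$, each a product of at most $\ell=45$ generators, with the following property. For any unitary operators $O_1,O_2,O_3$ on a complex Hilbert space $H_0$, there is a unitary representation $U$ of $\Gamma$ on a Hilbert space $H\supseteq H_0$ such that*
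$$
U(h_i)f=U(\bar h_i)f=O_if,\qquad f\in H_0\quad(i=1,2,3).
$$

*Proof.* For sizes $(2,3)$, the commutators $\mathsf a=g_1g_2g_1g_2^2$ and $\mathsf b=g_1g_2^2g_1g_2$ freely generate a free group (Serre, 1980, § I.1.3, Proposition 4), and the automorphism exchanges them. For sizes $(2,2,2)$, the words of even length form a free group with basis $\mathsf a=g_1g_2$ and $\mathsf b=g_1g_3$, and the automorphism is the identity.

Put $h_i=\mathsf a^i\mathsf b^i\mathsf a^i$. The six words $\mathsf a^i\mathsf b^i\mathsf a^i$ and $\mathsf b^i\mathsf a^i\mathsf b^i$ $(i=1,2,3)$ freely generate a subgroup. Indeed, in a reduced product of these words and their inverses, neighbouring outer powers never cancel completely, so every middle power survives. We can thus represent this subgroup on $H_0$ by sending both words of index $i$ to $O_i$. Let $U$ be the induced representation of $\Gamma$. Its restriction to the subgroup contains the original representation. ∎

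**Lemma S5.** *Let $k\geqslant1$, and let $x=(x_w)$ be a real unit vector indexed by the binary words of length $k$. There are a finite-dimensional complex Hilbert space $H_0$, a unit vector $e\in H_0$, and unitaries $O_1,O_2,O_3$ such that the operators $T_0=O_2(I+O_1)/2$ and $T_1=O_3(I-O_1)/2$ satisfy*
$$
T_{w_k}\cdots T_{w_1}e=x_we\quad\text{for all }w.
$$

*Proof.* Let $H_0$ have an orthonormal basis $(e_v)$ indexed by the binary words of length less than $k$, with $e$ corresponding to the empty word. For letters $i,j\in\{0,1\}$, define
$$
T_ie=\sum_{|v|=k-1}x_{iv}e_v,\qquad T_ie_{jv}=1(i=j)\,e_v.
$$
The displayed identity of the lemma is immediate. The map $f\mapsto(T_0f,T_1f)$ sends the basis to an orthonormal set, so $T_0^*T_0+T_1^*T_1=I$. Polar decomposition then gives $T_0=Y_0\cos\Lambda$ and $T_1=Y_1\sin\Lambda$, with $\Lambda$ Hermitian and $Y_0,Y_1$ unitary. Take $O_1=\exp(2\mathrm i\Lambda)$, $O_2=Y_0\exp(-\mathrm i\Lambda)$ and $O_3=\mathrm iY_1\exp(-\mathrm i\Lambda)$. ∎

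Set $C_0=8\ell\sqrt{72}$. If $\kappa<288$ or $p<16\ell$, then (iii) follows from (ii). Otherwise, let $N=2^k$ be the largest power of two not exceeding $p/(8\ell)$, and put $\rho=1-(72/\kappa)^{1/2}\in[1/2,1)$.

*Step 1: the network.* Given a unitary representation $U$ of $\Gamma$ on $H$, let $P_{ja}$ be the spectral projector of $U(g_j)$ for the eigenvalue $\exp(2\pi\mathrm ia/m_j)$. Let $Q_j$ be the real $2\times2$ rotation through $2\pi/m_j$, and define
$$
\Omega_j=\sum_aQ_j^a\otimes P_{ja}\quad\text{on }H^2=\mathbb C^2\otimes H.
$$
In the eigenbasis common to all plane rotations, $\Omega_j=U(g_j)\oplus U(\bar g_j)$. Hence, for the representation of Lemma S4, the product of the $\Omega_j$ that spells $h_i$ sends $(f,0)$ to $(O_if,0)$ for every $f\in H_0$.

The network has layers $t=0,\dots,2\ell k$, each consisting of wires. A wire $\nu$ has a label $(j_\nu,b_\nu)$, with $b_\nu\in\{0,1\}$, and turns its input $f_\nu\in H^2$ into the output $\Omega_{j_\nu}^{b_\nu}f_\nu$. The inputs of layer $t$ are obtained from the outputs of layer $t-1$ through a real matrix $W_t$ with orthonormal columns. Layer $0$ has a single wire, with label $(1,0)$. It is followed by $k$ stages of $2\ell$ layers. A stage treats each incoming value $f$ as follows.

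1. Replace $f$ by the two values $2^{-1/2}f$ and $2^{-1/2}f$.
2. In $\ell$ layers, apply the product spelling $h_1$ to the second value.
3. Replace the two values by their sum and difference, each multiplied by $2^{-1/2}$.
4. In $\ell$ layers, apply the products spelling $h_2$ and $h_3$ to the first and second values, respectively.

Idle wires have label $(1,0)$. There are $1+2\ell(2N-2)\leqslant4\ell N$ wires in all, and the last layer has $N$ wires, indexed by the words $w$. The labels and the matrices $W_t$ do not depend on $U$.

Given a unit vector $x\in\mathbb R^N$, choose $U$ by Lemmas S4 and S5. A stage then turns $(f,0)$, with $f\in H_0$, into $(T_0f,0)$ and $(T_1f,0)$. So the initial input $(e,0)$ produces the output $(x_we,0)$ on the final wire $w$.

*Step 2: the covariance matrix.* For each wire $\nu$ and each $a=0,\dots,m_{j_\nu}-1$, reserve two coordinates of type $(j_\nu,a)$. This uses at most $8\ell N\leqslant p$ coordinates of any type. For a vector $v$ on the reserved coordinates, denote these pairs by $v_{\nu a}\in\mathbb R^2$. Define input and output matrices by
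$$
F_tv=\Big(\sum_av_{\nu a}\Big)_{\nu\in\text{layer }t},\qquad F'_tv=\Big(\sum_aQ_{j_\nu}^{ab_\nu}v_{\nu a}\Big)_{\nu\in\text{layer }t},
$$
and put
$$
B_0=F_0,\qquad B_t=F_t-\rho(W_t\otimes I_2)F'_{t-1}\quad(t\geqslant1),\qquad A=\sum_tB_t^{\mathrm T}B_t.
$$
The matrices $F_t$ and $F'_t$ have norm at most $\sqrt3$ and involve only the coordinates of layer $t$. Thus $\|A\|\leqslant12$.

Let $K=LL^{\mathrm T}\in\mathcal K$ be supported on the reserved coordinates, and let $s_t$ be the Frobenius norm of the rows of $L$ in layer $t$. Distinct types in the same part are nonadjacent, so their rows are orthogonal. Consequently $\|F_tL\|_F=\|F'_tL\|_F=s_t$, and
$$
s_0=\|B_0L\|_F,\qquad s_t\leqslant\rho s_{t-1}+\|B_tL\|_F\quad(t\geqslant1).
$$
Taking Euclidean norms of these sequences gives
$$
(1-\rho)^2\,\mathrm{tr}(K)\leqslant\sum_t\|B_tL\|_F^2=\mathrm{tr}(AK).
$$
By Lemma S1, applied to $A-(1-\rho)^2I$, there is a matrix $A'\succeq(1-\rho)^2I$ with $A'_G=A_G$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. At most six types are involved, so $\|A'\|\leqslant72$.

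Let $\Sigma$ be the direct sum of $A'/(1-\rho)^2$ and the identity on the unreserved coordinates. Then $I\preceq\Sigma\preceq\kappa I$. Let $\delta_0^{\mathrm T}$ be the first row of $F_0/(1-\rho)$, extended by zeros. Since $A\succeq F_0^{\mathrm T}F_0$, every $K\in\mathcal K$ satisfies $\delta_0^{\mathrm T}K\delta_0\leqslant\mathrm{tr}(\Sigma K)$. Hence $\Delta_G(\delta_0)\leqslant1$.

*Step 3: an optimal direction for every $x$.* Fix a unit vector $x\in\mathbb R^N$, and run the network as in Step 1. To the two coordinates indexed by $(\nu,a)$, with $\nu$ in layer $t$, assign the two components of
$$
(1-\rho)\rho^t(I_2\otimes P_{j_\nu a})f_\nu\in H^2.
$$
Assign zero to the unreserved coordinates. Under the inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$, these vectors and $e$ span a finite-dimensional Euclidean space. In an orthonormal basis of that space, they form the rows of a real matrix $L$, and $e$ is a real unit vector. Rows of distinct types in the same part lie in the ranges of mutually orthogonal projectors. Types in different parts are adjacent. Therefore $(\beta_x,K_x)=(Le,LL^{\mathrm T})\in\mathcal F$.

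By construction, $F_tL$ and $F'_tL$ list the inputs and outputs of layer $t$, multiplied by $(1-\rho)\rho^t$. Thus $B_tL=0$ for $t\geqslant1$, while $B_0L$ has rows $(1-\rho)e^{\mathrm T}$ and $0$. Let $Y$ consist of the $N$ rows of $F'_{2\ell k}$ that give the first component of each wire, extended by zeros. Then
$$
\mathrm{tr}(\Sigma K_x)=1,\qquad\delta_0^{\mathrm T}\beta_x=1,\qquad Y\beta_x=\eta x,\qquad\eta=(1-\rho)\rho^{2\ell k}.
$$
The first two identities show that $\Delta_G(\delta_0)=1$.

The rows of $Y$ have disjoint supports and squared norms $2$ or $3$, so their span $\mathcal W$ has dimension $N$. For $u=Y^{\mathrm T}y\neq0$, choose $x=y/\|y\|$. Since $\|u\|\leqslant\sqrt3\,\|y\|$,
$$
\Delta_G(\delta_0+u)\geqslant2(\delta_0+u)^{\mathrm T}\beta_x-\mathrm{tr}(\Sigma K_x)=1+2\eta\|y\|\geqslant1+\eta\|u\|.
$$
This is (S12). Finally, $\rho\geqslant4^{-(1-\rho)}$ on $[1/2,1]$, so
$$
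\eta^2=(72/\kappa)\rho^{4\ell k}\geqslant(72/\kappa)N^{-C_0\kappa^{-1/2}}.
$$
As $p/(16\ell)<N\leqslant p\leqslant n$, Lemma S3 gives (iii). All three priors keep $\Sigma$ fixed, so the bounds also hold when $\Sigma_G$ is known. ∎

### S5. Proof of Theorem 4

Let $\tilde q$ be the objective in (5). On the event (4),
$$
q(\beta,K)-2\lambda(4\|\beta\|_1+\|K\|_1)\leqslant\tilde q(\beta,K)\leqslant q(\beta,K),\qquad(\beta,K)\in\mathcal F.
$$
This gives the existence of a maximizer $(\tilde\beta,\tilde K)$ and both bounds on $\tilde\Delta$. If $\tilde\Delta=0$, the rule has error $1/2$ and there is nothing more to prove.

Otherwise, put $a=\tilde\delta^{\mathrm T}\tilde\beta/2-\lambda\|\tilde\beta\|_1$ and $\sigma^2=\mathrm{tr}(\tilde\Sigma\tilde K)+\lambda\|\tilde K\|_1$. By (4) and (1), the score $\tilde\beta^{\mathrm T}(X-\tilde\mu)$ of a new subject has mean at least $a$ in class $0$, mean at most $-a$ in class $1$, and variance at most $\sigma^2$ in each. Since $0<\tilde\Delta=4a-\sigma^2\leqslant4a^2/\sigma^2$, we have $a/\sigma\geqslant\tilde\Delta^{1/2}/2$. Normality gives the bound $\Psi(\tilde\Delta)$. Without normality, Cantelli's inequality gives $4/(4+\tilde\Delta)$, as in Lanckriet et al. (2002). ∎
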